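# From the Silver Rate to Nesterov's Rate: Sharpness-Aware Unfolding Networks with Convex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware deep unfolding networks perturb each layer along a subgradient that the previous proximal step supplies for free. We quantify the worst-case benefit of this connection for least-squares inverse problems with an arbitrary convex prior, whose proximal operator can be called at any threshold. When the perturbation acts only on the data fidelity module, the output of layer $T$ has objective error $O(T^{-2})$, with no momentum or averaging. Scalar parameters suffice for row-orthonormal sensing matrices. For general sensing matrices they give $O(T^{-4/3})$, if layers may bypass the prior. We then prove a lower bound for networks without the connection. Suppose the sensing matrix is row-orthonormal, its rank and nullity are at least $2T$, and no data step is shorter than that of ISTA. Then no learned matrices and thresholds improve on the silver exponent $\log_2(1+\sqrt2)\approx1.2716$. Earlier silver lower bounds used non-quadratic smooth terms.

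## 1 Introduction

Linear inverse problems (LIPs) ask for a signal $x$ given measurements $y\approx Ax$. They are commonly solved by minimizing a least-squares term plus a prior, for example with the Iterative Shrinkage-Thresholding Algorithm (ISTA). Deep unfolding networks (DUNs) keep $T$ iterations of such an algorithm and learn its parameters (Gregor & LeCun, 2010).

Learning these parameters yields linear convergence for sparse signals and incoherent matrices (Chen et al., 2018). The Sharpness-Aware DUNs (SADUNs) of Anonymous (n.d.) target black-box priors. They add a connection that carries the residual of the proximal module to the next layer. Their analysis stays in the sparse setting and gives no better rate than the network without the connection. This leaves open whether the connection can achieve a rate that retraining a conventional network cannot.

We study this question for arbitrary convex priors. Our contributions are as follows:

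- **Nesterov's rate from one connection.** With the perturbation confined to the data fidelity module, an explicit network has last-layer error at most $9\|x^{(0)}-x^\star\|^2/T^2$ whenever $\|A\|\le1$ (Theorem 1).
- **Acceleration with scalar parameters.** Predetermined scalars give $O(T^{-2})$ for row-orthonormal $A$. They give $O(T^{-4/3})$ for every $A$ when layers may bypass the prior (Theorem 2). Both rates beat the silver rate of Bok & Altschuler (2025).
- **The exact exponent of conventional networks.** For large row-orthonormal $A$ and data steps at least as long as ISTA's, the silver exponent is optimal, even with learned matrices and thresholds (Theorem 3).

## 2 Background and Preliminaries

### 2.1 ISTA and ISTA-Based DUNs

We consider

$$\min_x\ F(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-y\|^2,\qquad A\in\mathbb R^{m\times n},$$

normalized so that $\|A\|\le1$, and we write $H=A^\top A$. A *conventional DUN* computes

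$$x^{(t)}=\operatorname{prox}_{\theta^{(t)}g}\big(x^{(t-1)}-W^{(t)}(Ax^{(t-1)}-y)\big),\qquad\theta^{(t)}>0.\tag{1}$$

Its parameters may depend on $A$ and $T$, but not on $y$, $g$ or $x^{(0)}$. ISTA is the case $W^{(t)}=A^\top$, $\theta^{(t)}=1$.

We call $A$ *row-orthonormal* if $AA^\top=I$. Inpainting masks and subsampled orthogonal transforms are examples.

### 2.2 Subgradients and Sharpness-Aware Minimization

Sharpness-aware minimization evaluates the gradient at a perturbed point (Foret et al., 2021). SADUNs build the perturbation $\epsilon$ from the following fact.

**Property 1.** If $x=\operatorname{prox}_{\theta g}(u)$, then $(u-x)/\theta\in\partial g(x)$.

Their layer adds $\epsilon$ to the iterate, applies (1), and subtracts $\epsilon$.

### 2.3 Acceleration by Step Sizes

Momentum gives the rate $O(T^{-2})$ (Nesterov, 1983; Beck & Teboulle, 2009). Without momentum, silver step sizes give $O(T^{-p})$, where

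$$p=\log_2(1+\sqrt2).$$

This holds for gradient descent (Altschuler & Parrilo, 2025) and for proximal gradient descent (Bok & Altschuler, 2025).

Following Ma & Chen (2026) and Jung et al. (2026), Ye & Liu (2026) proved that $p$ is optimal for predetermined nonnegative steps. Jeong & Hong (2026) made the bound sharp up to constants and allowed real steps. Their hard functions are not quadratic, and cannot be, because Chebyshev steps (Young, 1953) fully accelerate least squares without a prior. These bounds therefore do not cover LIPs.

## 3 A Sharpness-Aware Architecture for Convex Priors

### 3.1 A Summary of the Framework

We use the four modules of SADUNs: perturbation (SPM), data fidelity (DFM), proximal mapping (PMM) and subgradient calculation (SCM). The perturbation is unnormalized, and we remove it before the PMM.

> **Algorithm 1.** Set $s^{(0)}=0$. For $t=1,\dots,T$:
>
> SPM: $\epsilon^{(t)}=\rho^{(t)}s^{(t-1)}$
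>
> DFM: $u^{(t)}=x^{(t-1)}-W^{(t)}\big(A(x^{(t-1)}+\epsilon^{(t)})-y\big)$
>
> PMM: $x^{(t)}=\operatorname{prox}_{\theta^{(t)}g}(u^{(t)})$
>
> SCM: $s^{(t)}=(u^{(t)}-x^{(t)})/\theta^{(t)}$
>
> A layer that *bypasses* the prior sets $x^{(t)}=u^{(t)}$ and $s^{(t)}=s^{(t-1)}$.

With $\rho^{(t)}=0$ and no bypass, this is (1). A layer without bypass equals two original SADUN layers with learned matrices and thresholds. The first has the identity as its PMM, and the second has no perturbation and no data step.

### 3.2 Relation to Splitting Methods

Suppose $\rho=-\theta$ and $W=\theta(I+\theta H)^{-1}A^\top$. Then a layer is a Douglas–Rachford step (Lions & Mercier, 1979), or equivalently an ADMM step.

Varying step sizes are known to give such methods $O(T^{-2})$ bounds for averaged iterates, or for the squared distance in a strongly convex variable (Chambolle & Pock, 2011; 2016; Davis & Yin, 2017). Theorem 1 bounds the objective at the last iterate, which is what a network outputs. We know of no earlier $O(T^{-2})$ bound of this kind without momentum.

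Holding a subgradient fixed while skipping the prior is the idea of ProxSkip (Mishchenko et al., 2022). Theorem 2(b) combines it with Chebyshev steps.

## 4 Theoretical Results

**Assumption 1.** $\|A\|\le1$, the prior $g$ is proper, closed and convex, and $F$ has a minimizer $x^\star$. We write $R=\|x^{(0)}-x^\star\|$ and $F^\star=F(x^\star)$.

**Definition 1.** Fix $A$. The *worst-case ratio* $\mathcal R$ of a network is the least constant, possibly infinite, such that its output satisfies $F-F^\star\le\mathcal RR^2$ for all $y,g,x^{(0)},x^\star$ obeying Assumption 1.

**Theorem 1.** Let the first layer of Algorithm 1 be an ISTA layer. For $t\ge2$, set

$$\theta^{(t)}=\frac{t-1}5,\qquad\rho^{(t)}=-\theta^{(t)},\qquad W^{(t)}=\theta^{(t)}(I+\theta^{(t)}H)^{-1}A^\top .$$

Under Assumption 1, $F(x^{(T)})-F^\star\le9R^2/T^2$ for every $T\ge1$.

**Theorem 2.** There is an absolute constant $C$ such that, for every $T$, there are networks of the following two kinds. Each has at most $T$ layers, uses $W^{(t)}=\alpha^{(t)}A^\top$ with $\alpha^{(t)}\ge1$, and has scalars that do not depend on $A$.

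(a) One has $\alpha^{(t)}=1$, no bypass, and $\mathcal R\le CT^{-2}$ for every row-orthonormal $A$.

(b) One calls the prior at most $CT^{2/3}$ times and has $\mathcal R\le CT^{-4/3}$ for every $A$ with $\|A\|\le1$.

**Theorem 3.** For every $q>p$ there is $T_0$ such that the following holds for $T\ge T_0$. Let $A$ be row-orthonormal with $\min(m,n-m)\ge2T$. Every conventional DUN of depth $T$ with $\|W^{(t)}A\|\ge1$ for all $t$ satisfies

$$\mathcal R\ge T^{-q}.$$

This remains true if $g$ ranges only over indicator functions of polyhedra.

ISTA, the silver schedule and the network in Theorem 2(a) all satisfy $\|W^{(t)}A\|\ge1$. Within this class, for large row-orthonormal $A$, a conventional network needs depth $\varepsilon^{-1/p+o(1)}\approx\varepsilon^{-0.786}$ to reach $\mathcal R\le\varepsilon$. With the connection, depth $O(\varepsilon^{-1/2})$ suffices. The proofs are in Appendix A.

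## 5 Further Thoughts for Half-Quadratic Splitting

For $t\ge2$, the DFM of Theorem 1 equals $\operatorname{prox}_{\theta f}(x+\epsilon)-\epsilon$. This is the data step of half-quadratic splitting, taken at the perturbed point. In this form the proof applies to every convex $f$ with a 1-Lipschitz gradient. Hence, after one ISTA step, Douglas–Rachford splitting with linearly growing steps attains Nesterov's rate at its last iterate.

## 6 Conclusion and Future Works

In the setting of Theorem 3, one recycled subgradient raises the worst-case exponent from $\log_2(1+\sqrt2)$ to at least $2$. The lower bound does not cover data steps shorter than ISTA's, or parameters trained for one fixed prior. We do not know whether $4/3$ is optimal in Theorem 2(b), and the constant in Theorem 2 is large. Nonconvex priors and experiments are left for future work.

## A Appendix

### A.1 Proof of Theorem 1

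**Step 1: A lower model.** Index the layers by $k=t-1$. Thus $x_{-1}$ is the input, $\theta_0=1$, and $\theta_k=k/5$ for $k\ge1$. Let $z_0=x_{-1}$, and let $z_k=\operatorname{prox}_{\theta_kf}(x_{k-1}-\theta_ks_{k-1})$ for $k\ge1$. Put

$$w_k=\nabla f(z_k),\quad G_k=w_k+s_k,\quad b_k=x_k-z_k,\quad R_k=\|x_k-x^\star\|,$$

$$\ell_k=g(x_k)+f(z_k)+\langle w_k,b_k\rangle-F^\star .$$

Every layer satisfies $x_k=x_{k-1}-\theta_kG_k$. Smoothness and convexity give

$$0\le F(x_k)-F^\star\le\ell_k+\tfrac12\|b_k\|^2,\tag{2}$$

$$\theta_k\ell_k\le\theta_k\langle G_k,x_k-x^\star\rangle=\tfrac12\big(R_{k-1}^2-R_k^2-\theta_k^2\|G_k\|^2\big).\tag{3}$$

**Step 2: One layer.** Let $\theta=\theta_{k+1}$, $e=w_{k+1}-w_k$ and $G'=G_k+e$. Then $z_{k+1}-z_k=b_k-\theta G'$ and $b_{k+1}=\theta(G'-G_{k+1})$.

Monotonicity of $\partial g$ gives $\langle G'-G_{k+1},G_{k+1}\rangle\ge0$. Cocoercivity of $\nabla f$ gives $\langle e,b_k-\theta G'\rangle\ge\|e\|^2$. Hence

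$$\|b_{k+1}\|^2+\theta^2\|G_{k+1}\|^2\le\theta^2\|G'\|^2\le\theta^2\|G_k\|^2+2\theta\langle e,b_k\rangle-(\theta^2+2\theta)\|e\|^2 .$$

Next use the subgradient inequality at $x_{k+1}$ and the inequality $f(z_k)\ge f(z_{k+1})+\langle w_{k+1},z_k-z_{k+1}\rangle+\frac12\|e\|^2$. They give

$$\ell_{k+1}\le\ell_k+\langle e,b_k\rangle-\tfrac12\|e\|^2-\theta\|G_{k+1}\|^2 .$$

Add the last two displays and maximize over $e$. Since $\frac{(1+2\theta)^2}{4\theta^2+8\theta+2}\le\frac{\theta+1}{\theta+2}$,

$$\ell_{k+1}+\|b_{k+1}\|^2+(\theta^2+\theta)\|G_{k+1}\|^2\le E_k:=\ell_k+\tfrac{\theta+1}{\theta+2}\|b_k\|^2+\theta^2\|G_k\|^2.\tag{4}$$

**Step 3: Telescoping.** Let $a_k=1+k(k+1)/10$ and $V_k=a_kE_k+R_k^2/2$. For $k\ge1$ we have $a_k=a_{k-1}+\theta_k$. Add (3) to $a_{k-1}$ times (4) at index $k-1$:

$$a_k\ell_k+a_{k-1}\|b_k\|^2+\big(a_{k-1}(\theta_k^2+\theta_k)+\tfrac12\theta_k^2\big)\|G_k\|^2+\tfrac12R_k^2\le V_{k-1}.$$

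The left side is at least $V_k$. Indeed, comparing the coefficients of $\|b_k\|^2$ and $\|G_k\|^2$ reduces to $3k^2-17k+50\ge0$ and $k^3-3k^2+29k-10\ge0$.

Since $b_0=-G_0$, (2) and (3) give $R_0\le R$, so $\|G_0\|\le2R$. Therefore

$$V_0\le\tfrac12R^2+\big(\tfrac6{11}+\tfrac1{25}-\tfrac12\big)\|G_0\|^2\le0.85R^2 .$$

For $k=T-1$, we conclude that $F(x_k)-F^\star\le E_k\le8.5R^2/(T^2-T+10)\le9R^2/T^2$. ∎

### A.2 Proof of Theorem 2

For $\theta\ge1$ put $Z=\theta H$. Given $x$ and $s\in\partial g(x)$, put $G=\nabla f(x)+s$ and $v=\theta(I+Z)^{-1}G$. A *stage* is the update

$$x^+=\operatorname{prox}_{\theta g}(x+\theta s-\Gamma v),$$

with $s^+$ given by Property 1. Here $\Gamma=\Gamma(Z)$ must satisfy

$$|\Gamma(z)-1|\le\min(2/3,z)\quad\text{at every eigenvalue }z\text{ of }Z.\tag{5}$$

All constants in this proof are absolute.

**Step 1: A decreasing merit function.** Let $d=x^+-x$, $\delta=\theta(s^+-s)$, $\Delta=v^+-v$ and $e=\Delta-d$. From $d+\delta=-\Gamma v$ and $(I+Z)\Delta=Zd+\delta$ we get

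$$d=\Delta-e,\qquad\delta=\Delta+Ze,\qquad-\Gamma v=2\Delta+(Z-I)e.\tag{6}$$

Substituting, and using $\langle d,\delta\rangle\ge0$ and $Z\preceq\theta I$, gives

$$\|v^+\|_\Gamma^2-\|v\|_\Gamma^2=-2\langle d,\delta\rangle-\|\Delta\|^2_{2I-\Gamma}-2\|e\|_Z^2\le-\frac{\|\Delta\|^2+\|Ze\|^2}{3\theta}.$$

Let $\Psi=F(x)-F^\star-\frac12\|v\|_H^2$. We have $F(x^+)-F(x)\le\langle G^+,d\rangle-\frac12\|d\|_H^2$, so $\theta(\Psi^+-\Psi)\le\langle v^+,d\rangle-\langle Zv,e\rangle$. By (6), each eigencoordinate contributes

$$\frac{-2\Delta^2+(z+3)\Delta e+(z^2-1)e^2}{\Gamma}+\Delta^2-\Delta e\le-\tfrac12e^2+c_1(\Delta^2+z^2e^2)$$

to the right side, because $3/5\le1/\Gamma\le3$.

Set $\kappa=3c_1+3$, $\Phi=\Psi+\kappa\|v\|_\Gamma^2$ and $\mathcal D=\|\Delta\|^2+\|e\|^2+\|Ze\|^2$. Then

$$\mathcal D\le2\theta(\Phi-\Phi^+),\qquad F(x)-F^\star+\tfrac12\|v\|^2\le\Phi\le F(x)-F^\star+2\kappa\|v\|^2.\tag{7}$$

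**Step 2: Epochs.** By (5), $\Gamma=I-ZK$ with $\|K\|\le1$. Then (6) gives $G^+=-d/\theta+H\nu$, where $\nu=v^++Kv-e$. It also bounds $\|\nu\|^2$ and $\|v^+\|^2$ by multiples of $\mathcal D$. Moreover,

$$F(x^+)-F^\star\le\langle G^+,x^+-x^\star\rangle-\tfrac12\|x^+-x^\star\|_H^2\le\frac{\|x-x^\star\|^2-\|x^+-x^\star\|^2}{2\theta}+\tfrac12\|\nu\|^2 .$$

Combine this with (7) and sum over $k$ identical stages. Since $\Phi$ is nonnegative and nonincreasing,

$$2\theta k\,\Phi_{\rm end}+\|x_{\rm end}-x^\star\|^2\le c_2\theta^2\Phi_{\rm start}+\|x_{\rm start}-x^\star\|^2.\tag{8}$$

Take thresholds with $\theta_1=O(1)$ and $\theta_j\le\theta_{j+1}\le J\theta_j$, where $J=4000$. Epoch $j$ consists of $\lceil2\kappa c_2J^4\theta_j\rceil$ stages with threshold $\theta_j$.

A change of epoch multiplies $\|v\|$ by at most $J$, and hence $\Phi$ by at most $4\kappa J^2$. So the right side of (8) does not increase from one epoch to the next. One initial ISTA layer gives $F-F^\star\le R^2/2$, $\|x-x^\star\|\le R$ and $\|G\|\le2R$. After epoch $j$ we therefore have

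$$F-F^\star=O(R^2/\theta_j^2).$$

**Step 3: Row-orthonormal matrices.** A layer with $W=A^\top$ and $\rho=1-\theta$ is a stage, with $\Gamma=1$ on $\ker A$ and $\Gamma=1+1/\theta$ on its complement. Taking $\theta_j=2^j$ proves (a).

**Step 4: General matrices.** Take $k$ layers with steps $\alpha_1,\dots,\alpha_k$ and $\rho_i=-\sum_{l<i}\alpha_l$. Only the last layer calls the prior, with $\theta=\sum_i\alpha_i$.

The perturbed points run gradient descent on $f+\langle s,\cdot\rangle$. These layers thus form a stage with

$$\Gamma(z)=(1-r)\frac{1+z}z,\qquad r=\prod_i(1-\alpha_iz/\theta),\qquad\Gamma(0)=1 .$$

Let $k=8^j$, $\eta=25/k^2$ and $1/\alpha_i=\eta+(1-\eta)\sin^2\frac{(2i-1)\pi}{4k}$. Then $1\le\alpha_i\le1/\eta$. The first three steps alone give $\theta\eta\ge2$, and $\alpha_i\le4k^2/(2i-1)^2$ gives $\theta\le5k^2$. We check (5) in three ranges.

- For $z<2$, each $\alpha_iz/\theta\le z/2$, so $(1-z/2)^2\le r\le e^{-z}$. Thus $0\le\Gamma-1\le(3z-z^2)/4$.
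- For $2\le z\le\theta\eta$, we have $0\le r\le e^{-z}$. Thus $0\le\Gamma-1\le1/2$.
- For $\theta\eta\le z\le\theta$, the Chebyshev bound gives $|r|\le2e^{-2k\sqrt\eta}<1/9$. Thus $|\Gamma-1|\le2/3$.

The bounds $2k^2/25\le\theta_j\le5k^2$ give the threshold ratios required in Step 2. The first $j$ epochs use $O(k^3)$ layers and $O(k^2)$ prior calls, and they reach error $O(R^2k^{-4})$. This proves (b). ∎

### A.3 Proof of Theorem 3

We chain overshoots at selected long steps, as Ma & Chen (2026) and Jung et al. (2026) do. We also adapt the bending idea of Ye & Liu (2026). The new difficulty is that the prior is treated implicitly, so every overshoot must come from the quadratic term. Lemma 3 produces these overshoots on the dual side of the performance estimation problem (Drori & Teboulle, 2014; Taylor et al., 2017).

We may assume $\mathcal R<\infty$.

#### A.3.1 From a network to a circulation

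**Step 1: The matrices are step sizes.** Suppose some $W^{(t)}$ is not a nonnegative multiple of $A^\top$, and take the last such $t$. There is a unit vector $e$ with $W^{(t)}e\notin\mathbb R_+c$, where $c=A^\top e$. By separation, some $z$ has $\langle c,z\rangle\ge0>\langle W^{(t)}e,z\rangle$.

Choose a unit vector $o\in\ker A$ orthogonal to $z$ and $W^{(t)}e$. For $\eta,\Lambda>0$, let $y=-\Lambda e$ and $v=o+(\eta/\Lambda)c$. Let $g$ be the indicator of the triangle with vertices $0$, $v$, $v+z$. On this triangle $F(x)-F(0)\ge\eta\langle o,x\rangle\ge0$, so we may take $x^{(0)}=x^\star=0$.

As $\Lambda\to\infty$, layer $t$ projects a point $-\Lambda W^{(t)}e+O(1)$, so $x^{(t)}\to o+z$. Now consider a later layer, with step $\alpha$. If its output has $\langle o,x\rangle<1$, then $v$ is a feasible direction there. Optimality of the projection then shows that $\langle o,x\rangle$ has decreased by at most $\alpha\eta+O(1/\Lambda)$.

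For small $\eta$ and large $\Lambda$, this gives $F(x^{(T)})>F^\star$ with $R=0$, a contradiction. Hence $W^{(t)}=\alpha_tA^\top$ for all $t$, and $\alpha_t\ge1$.

**Step 2: The thresholds can be replaced by the steps.** Keep a unit vector $e$, $c=A^\top e$ and $y=-\Lambda e$. Let $\varphi\ge0$ be a finite maximum of affine functions on $c^\perp$, with $\varphi(0)=0$. Let $g$ be the indicator of $\{z+\tau c:z\perp c,\ \Lambda\tau\ge\varphi(z)\}$.

For large $\Lambda$, a layer with step $\alpha$ maps $(z,\tau)$ to $(z',\varphi(z')/\Lambda)$, where $z'$ minimizes

$$\tfrac12\|z'-(I-\alpha H)z\|^2+\big(\alpha+(\alpha-1)\tau/\Lambda\big)\varphi(z')+\varphi(z')^2/(2\Lambda^2).$$

Let $\Lambda\to\infty$. The iteration $z_t=\operatorname{prox}_{\alpha_t\varphi}((I-\alpha_tH)z_{t-1})$ then satisfies

$$\varphi(z_T)+\tfrac12\|Hz_T\|^2\le\mathcal R\|z_{\rm init}\|^2.\tag{9}$$

A unit step increases neither $\|z\|$ nor the objective. We may therefore prepend $M+1$ unit steps and append one, where $M$ is a constant fixed in A.3.3. We keep the name $T$ for the new length. For large $T$, both eigenspaces of $H$ in $c^\perp$ still have dimension greater than $T$.

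**Step 3: Duality.** Write $z_t=(I-\alpha_tH)z_{t-1}-\alpha_ts_t$, starting from $z_{\rm init}$. Let node $0$ denote the minimizer, with position, value and subgradient zero.

Values $\varphi_i$ and vectors $s_i$ come from an admissible $\varphi$ whenever

$$\varphi_i-\varphi_j-\langle s_j,z_i-z_j\rangle\ge0\quad\text{for all distinct }i,j\in\{0,\dots,T\},$$

since we can take the maximum of these affine minorants. The constraints are linear in the values and in the Gram matrices of $(z_{\rm init},s_1,\dots,s_T)$ in the two eigenspaces. They all hold strictly for the data of $\frac12\|z\|^2$ with $0\ne z_{\rm init}\in\ker A$.

By (9) and Lagrange duality, there are $\pi_{ji}\ge0$ such that

$$\varphi_T+\sum\pi_{ji}\big(\varphi_i-\varphi_j-\langle s_j,z_i-z_j\rangle\big)\le\mathcal R\|z_{\rm init}\|^2\tag{10}$$

for all values, all $s_j$ and all $z_{\rm init}$. The coefficients of the values must vanish. After we add $1$ to $\pi_{0T}$, inflow equals outflow at every node. So $\pi$ is a circulation with $\pi_{0T}\ge1$.

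**Step 4: Eliminating late nodes.** From now on $n$ is a time index, and sequences are scalar and vanish at node $0$. Starting from $\pi^T=\pi$, define

$$d_n=\sum_{i<n}\pi^n_{ni}=\sum_{j<n}\pi^n_{jn},\qquad\pi^{n-1}_{ji}=\pi^n_{ji}+\frac{\pi^n_{jn}\pi^n_{ni}}{d_n}\quad(i,j<n),$$

with $0/0=0$. Each $\pi^n$ is a circulation on $\{0,\dots,n\}$. Put $[s,x]_n=\sum\pi^n_{ji}s_j(x_j-x_i)$. Expanding gives

$$[s,x]_n=[s,x]_{n-1}+d_n(s_n-\hat s)(x_n-\hat x),\tag{11}$$

where $\hat s$ and $\hat x$ are averages of earlier entries, with weights depending only on $\pi$.

Let $(\mathcal Is)_i=\sum_{j\le i}\alpha_js_j$. For every $n$ and every $\tau\ge1$,

$$[s,\mathcal Is]_n\ge0,\qquad[\sigma,x]_n\ge0\ \text{ when }\ \sigma_j=x_{j-1}+\tau\frac{x_j-x_{j-1}}{\alpha_j}.\tag{12}$$

For $n=T$ and $\tau=1$, this is (10) in the two eigenspaces with $z_{\rm init}=0$. Larger $\tau$ adds a nonnegative multiple of the first inequality. Choosing the last entry of the first argument to equal its average in (11) passes from $n$ to $n-1$.

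#### A.3.2 Overshoot estimates

Write $S(k,n)=\sum_{k<j\le n}\alpha_j$, and let $\mathbf 1_k$ be the indicator of the nodes after $k$. Since $\pi^n$ is a circulation,

$$[\mathbf 1_k,x]_n=\sum_{j\le k<i}\pi^n_{ji}x_i-\sum_{i\le k<j}\pi^n_{ji}x_i.\tag{13}$$

Define

$$Q^n_k=[\mathbf 1_k,\mathcal I\mathbf 1_k]_n=\sum_{j\le k<i}\pi^n_{ji}S(k,i),\qquad P_n=d_n/\alpha_n\le Q^n_{n-1}.$$

**Lemma 1.** For $t\ge2$, $P_t\le16P_{t-1}/\alpha_t^2$.

*Proof.* Take $x_{t-1}=1$ and $s_{t-1}=1/\alpha_{t-1}$, with earlier entries zero. Let $x_t=1-\lambda\alpha_t+\alpha_ts_t$, where $\lambda\in\{0,1\}$. By (12), $[s,x]_t\ge0$. Minimizing (11) over $s_t$ gives

$$4P_{t-1}\ge P_t(1-\lambda\alpha_t+\alpha_t\hat s-\hat x)^2 .$$

For one value of $\lambda$, the bracket has modulus at least $\alpha_t/2$. ∎

**Definition 2.** Time $u$ has *budget* $(N,O,\omega)$ if, for all $n>u$,

$$[h,\xi]_n\le N\big(O+\xi_n+S(u,n)\big)^2$$

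whenever $h$ and $\xi$ vanish on $\{0,\dots,u\}$ and, for $u<i\le n$,

$$\tfrac1{1+\omega}\le h_i\le1,\qquad\xi_i=\xi_n+\sum_{i<j\le n}\alpha_jh_j,\qquad\xi_n\ge0 .$$

By (10) and (11), time $0$ has budget $(\mathcal R,0,\omega)$ for every $\omega$.

**Lemma 2.** If $u$ has budget $(N,O,\omega)$ and $u\le k<n$, then

$$Q_k^n\le16N\big(O+S(u,n)\big)^2/\min(\omega,1).$$

*Proof.* We may assume $\omega\le1$. Let $\eta=1/(1+\omega)$. Take $h=1$ on $(u,k]$, $h=\eta$ on $(k,n]$, and $\xi_n=S(u,n)$.

Let $\phi$ vanish on $(-\infty,0]$, have slope $\eta$ up to $\xi_n+\eta S(k,n)$, and have slope $1$ afterwards. Then $h_j\in\partial\phi(\xi_j)$ for all $j$. Because $\pi^n$ is a circulation,

$$[h,\xi]_n=\sum\pi^n_{ji}\big(\phi(\xi_i)-\phi(\xi_j)-h_j(\xi_i-\xi_j)\big).$$

Every bracket is nonnegative. For $j\le k<i$ it is at least $\eta(1-\eta)S(k,i)\ge\omega S(k,i)/4$. ∎

**Lemma 3.** Let $2\le t<T$, $b=\alpha_t$ and $\tau=\alpha_{t+1}$. Let $a,\omega>0$ satisfy

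$$Z:=\frac{ab}{a+\tau}-a(1+\omega)>0 .$$

On $\{0,\dots,t-1\}$, take $0\le x\le1$ with $x_{t-1}=1$, and define $\sigma$ by (12). Take $s\ge0$ with $|\sigma_j-s_j|\le\min(\delta,\omega s_j)$, and put $D=\mathcal Is$. Then $t$ has budget $(N,a(1+\omega),\omega)$, where

$$NZ^2=[s,D]_{t-1}+a[\sigma,x]_{t-1}+d_t(D_{t-1}+a+2\delta b).$$

*Proof.* Fix $n,h,\xi$ as in Definition 2, and let $\gamma=Z/(a(1+\omega)+\xi_n+S(t,n))$. Extend the sequences by

$$s_t=\sigma_t=\frac a{a+\tau},\qquad s_i=-\gamma h_i,\quad\sigma_i=-\gamma\quad(i>t).$$

Then $x_t=1-b/(a+\tau)<0$. Because $\tau=\alpha_{t+1}$, we have $x_i=-\gamma$ for all $i>t$.

Put $w=D+ax$ and $\ell=D_{t-1}+a$. Then $0\le w_i\le\ell=w_t$ for $i\le t$. For some constant $c'\ge0$,

$$w_i=\ell+a\omega(1+\gamma)+\gamma\xi_i+c'\qquad(i>t).$$

By (12), the quantity

$$J_n:=[s,D]_n+a[\sigma,x]_n=[s,w]_n+a[\sigma-s,x]_n$$

is nonnegative. We bound it from above by splitting the edges $j\to i$.

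*Edges with $j>t$.* If $i>t$, the edge contributes $-\gamma^2h_j(\xi_j-\xi_i)$ per unit of flow. If $i\le t$, it contributes this amount plus at most $a\gamma(1+\gamma)(1-h_j-\omega h_j)\le0$. These edges total at most $-\gamma^2[h,\xi]_n$.

*Edges with $j\le t$.* Elimination redirects the flow entering a node $i>t$ to $\{0,\dots,t\}$, according to a probability vector $\mu_i$. These edges therefore total

$$J_t+\sum_{j\le t<i}\pi^n_{ji}\big(s_j(\langle\mu_i,w\rangle-w_i)+a(\sigma_j-s_j)(\langle\mu_i,x\rangle+\gamma)\big).$$

The first term in the bracket is at most $-a\omega(1+\gamma)s_j$. Also, $\langle\mu_i,x\rangle+\gamma$ equals $\mu_i(t)x_t$ plus a number in $[0,1+\gamma]$. So the bracket is at most $a|\sigma_j-s_j||x_t|\mu_i(t)$, which vanishes for $j=t$. Since $a|x_t|\le b$ and $\sum_{j<t<i}\pi^n_{ji}\mu_i(t)\le d_t$, the total is at most $J_t+\delta bd_t$.

Finally, (11) and $a(1-x_t)\le b$ give $J_t\le J_{t-1}+d_t(\ell+\delta b)$. Hence $\gamma^2[h,\xi]_n\le NZ^2$. ∎

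**Lemma 4.** Let $2\le v<T$ and $\chi_v:=\alpha_v/\alpha_{v+1}-1>0$. With $C_1=2\cdot10^6$,

$$Q^n_k\le\frac{C_1P_{v-1}S(v,n)^2}{\min(\chi_v^2,\chi_v^5)}\qquad(v\le k<n).$$

*Proof.* Let $\zeta=\min(1,\chi_v)$. Apply Lemma 3 with $x$ supported at $v-1$, $s=\sigma$, $\delta=0$, $a=\zeta\tau/2$ and $\omega=\zeta/6$. Then $D_{v-1}=\tau$ and $Z\ge\zeta\chi_v\tau/12$. Lemma 1 gives $NZ^2\le26\tau^2P_{v-1}$. Since $a(1+\omega)\le\tau\le S(v,n)$, Lemma 2 finishes the proof. ∎

#### A.3.3 An overshoot with almost no loss

Fix $\varepsilon\in(0,1/4]$ and set

$$\beta=1+\varepsilon,\quad B_0=2^{12}\sqrt{C_1},\quad a=B_0/\varepsilon,\quad C_2=16C_1B_0,$$

$$B_j=C_2(1+B_1+\dots+B_{j-1})^2\quad(j\ge1).$$

For an integer $K$ and $0\le l\le K$, define plane vectors

$$e_l=(y_l,\ l/K),\qquad y_l=\sqrt{\beta^2-\beta l(l+1)/K^2}.$$

Choose $K\ge2000aB_0/\varepsilon$ so large that $y_K\ge\varepsilon$ and $y_l/y_{l+1}<2\beta-1$ for all $l<K$. The last condition says that

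$$\iota:=\min_{l<K}\langle e_l-e_{l+1},e_{l+1}\rangle>0 .$$

In particular, $\|e_l\|$ decreases from $\beta$. Next define

$$n_{K+1}=0,\qquad n_l=n_{l+1}+\Big\lceil1+\frac{2\beta^2}\iota\sum_{j=1}^{n_{l+1}}B_j\Big\rceil,\qquad M=n_1,\qquad\bar B=\sum_{j=1}^MB_j .$$

Finally, let $B_\star$ be sufficiently large in terms of these constants. None of them depends on $T$.

Call $t$ *regular* if $\alpha_t\ge B_\star$, $\alpha_{t+1}\le B_0$, and $\alpha_{t-j}\le B_j$ for $1\le j\le M$. The padding in Step 2 ensures that these indices exist. For a regular $t$, put

$$n=t-1,\quad k_l=n-n_l,\quad x=\frac1K\sum_{l=1}^K\mathbf 1_{k_l},\quad D=\mathcal Ix,\quad\bar Q=\max_{l\le K}Q^n_{k_l}.$$

Note that $D_n\le\bar B$.

**Lemma 5.** Let $t$ be regular.

(i) If $u\le k_1$ has budget $(N,O,a)$, then $[x,D]_n\le\beta^2N\big(O+\bar B/\varepsilon+S(u,n)\big)^2$.

(ii) If $[x,D]_n\le\beta^2U$ and $\bar Q,P_n\le16U$, then $t$ has budget $(\beta^8U/\alpha_t^2,\ a(1+a),\ a)$.

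*Proof.* (i) For $u<j\le n$, let $E_j=e_{Kx_j}$, $h_j=y_{Kx_j}/\beta$ and $\phi_j=\sum_{j<r\le n}\alpha_r\|E_r\|^2$. Take $\xi$ as in Definition 2 with $\xi_n=\bar B/\varepsilon$, and let $X_j=(\beta\xi_j,-D_j)$. All these quantities are zero for $j\le u$. We claim that

$$\Delta_{ji}:=\phi_i-\phi_j-\langle E_j,X_i-X_j\rangle\ge0\quad\text{for all }i,j\le n .$$

- If $u<i<j$, then $\Delta_{ji}=\sum_{i<r\le j}\alpha_r\langle E_r-E_j,E_r\rangle\ge0$, because the norms decrease.
- If $u<j<i$, then $\Delta_{ji}=\sum_{j<r\le i}\alpha_r\langle E_j-E_r,E_r\rangle$. Group the nodes into blocks on which $E$ is constant. The block of $j$ contributes zero. The next block contributes at least $\iota$ per unit of step length, and later blocks at least $-2\beta^2$. By the choice of $n_l$, the complete next block outweighs all later ones.
- If $j\le u$, then $\Delta_{ji}=\phi_i\ge0$.
- If $i\le u<j$, then $\Delta_{ji}=\Delta_{jn}+\langle E_j,X_n\rangle\ge\varepsilon\xi_n-D_n\ge0$.

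Summing against the circulation $\pi^n$ gives $[x,D]_n\le\beta^2[h,\xi]_n$. The budget at $u$ applies, since $1/(1+a)\le h_j\le1$.

(ii) Let $\nu_{ji}=K|x_j-x_i|$ be the number of cuts $k_l$ that an edge crosses. Summing $Q^n_{k_l}$ over $l$ gives

$$\sum_{j<i}\pi^n_{ji}\nu_{ji}(\nu_{ji}+1)\le2K\bar Q .$$

Apply (12) to $\mathbf 1_{k_1}-\mathbf 1_{k_l}$ and expand using (13). This gives $\sum_{i\le k_l<j}\pi^n_{ji}S(\max(i,k_1),k_l)\le Q^n_{k_1}$. Summing over $l$,

$$\sum_{j>i}\pi^n_{ji}\nu_{ji}(\nu_{ji}-1)\le2K\bar Q .$$

Each cut carries equal flow in both directions, so $\sum\pi^n_{ji}\nu_{ji}^2\le4K\bar Q$.

Define $\sigma$ by (12) with $\tau=\alpha_{t+1}\le B_0$. Then $|\sigma_j-x_j|\le\min(\tau/K,\tau x_j)$. Also $[x,x]_n=\frac12\sum\pi^n_{ji}(x_j-x_i)^2$. Hence $[\sigma,x]_n\le8\tau\bar Q/K$.

Apply Lemma 3 with $s=x$, $\omega=a$ and $\delta=\tau/K$. Lemma 1 gives $\alpha_td_t\le256U$, so

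$$NZ^2\le U\Big(\beta^2+\frac{128aB_0+512B_0}K+\frac{256(\bar B+a)}{B_\star}\Big)\le\beta^3U .$$

For large $B_\star$ we also have $Z\ge\alpha_t/\beta-a(1+a)\ge\alpha_t/\beta^2$. ∎

#### A.3.4 Chaining the overshoots

Take *checkpoints* $t_1<\dots<t_k$ with $\alpha_{t_i}\ge B_\star$. Put $t_0=0$, $t_{k+1}=T+1$ and

$$L_i=B_\star+S(t_{i-1},t_i-1),\qquad N_0=\mathcal R,\qquad U_i=N_{i-1}L_i^2,\qquad N_i=\beta^8U_i/\alpha_{t_i}^2 .$$

**Lemma 6.** $N_kL_{k+1}\ge1/(32B_\star)$.

*Proof.* We show by induction that each $u=t_i$, $0\le i\le k$, satisfies one of the following.

- **(A)** $u$ has budget $(N_i,a(1+a),a)$.
- **(B)** For some $v\in[u,T)$, we have $P_j\le256N_i$ for $u\le j\le v$, and $Q^n_l\le N_iS(v,n)^2$ for $v\le l<n$.

Along the way we show, for $1\le i\le k$, that

$$P_j\le16U_i\quad\text{for }\max(t_{i-1},1)\le j<t_i.\tag{14}$$

By Lemma 1, (14) implies $P_{t_i}\le256N_i$.

Time $0$ satisfies (A). Assume the claims up to $i-1$, and let $u=t_i$. For $j=t_{i-1}$, (14) follows from $P_j\le256N_{i-1}$. For larger $j$, it follows from Lemma 2 if $t_{i-1}$ satisfies (A), and directly if it satisfies (B). There are now three cases.

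**Case 1: $u$ is regular.** Then $t_{i-1}\le k_1$. If $t_{i-1}$ satisfies (A), Lemmas 2 and 5(i) give the hypotheses of Lemma 5(ii) with $U=U_i$.

Suppose instead that $t_{i-1}$ satisfies (B). If $v\le k_1$, then $\bar Q\le U_i$ directly. If $v>k_1$, then $P_j\le256N_{i-1}\bar B^2$ for $k_1<j<u$. Iterating (11) gives

$$\bar Q\le\bar B\sum_{k_1<j<u}d_j\le256N_{i-1}\bar B^4\le U_i .$$

The quadratic form $s\mapsto[s,\mathcal Is]_{u-1}$ is nonnegative and hence convex. So $[x,D]_{u-1}\le\bar Q\le U_i$. In both situations, Lemma 5(ii) gives (A) at $u$.

**Case 2: $\alpha_{u+1}>B_0$.** Let $e$ be the first index after $u$ with $\alpha_e<64$. It exists because $\alpha_T=1$. By Lemma 1,

$$P_{u+j}\le2^{20}\,256^{-j}N_i/B_0^2\qquad(1\le j<e-u).$$

By Lemma 4, (B) holds if some $v\in(u,e)$ has $\chi_v>0$ and $C_1P_{v-1}\le N_i\min(\chi_v^2,\chi_v^5)$.

If there is no such $v$, then $\chi_{u+1}\le16\sqrt{C_1}$, and $\chi_{u+1+j}\le3^{-j}$ for the remaining indices. Multiplying the ratios gives $\alpha_{u+1}\le64\cdot17\sqrt{C_1}\cdot2<B_0$, a contradiction.

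**Case 3: $\alpha_{u+1}\le B_0$, but $u$ is not regular.** Take the least $j\le M$ with $\alpha_{u-j}>B_j$, and put $r=u-j$. Then $r\ge\max(t_{i-1},2)$.

Apply Lemma 1 if $j=1$. If $j>1$, apply Lemma 4 at $r$, using $\alpha_{r+1}\le S(r,u-1)\le\sqrt{B_j/C_2}$. In both cases,

$$P_{u-1}\le4C_1(B_j/C_2)^2\,P_{r-1}/\alpha_r^2 .$$

We claim that $P_{r-1}/\alpha_r^2\le16U_i/B_j^2$. For $r>t_{i-1}$, this follows from (14). For $r=t_{i-1}$, the left side is at most $16N_{i-1}\le16U_i/B_\star^2$.

Thus $P_{u-1}\le64C_1U_i/C_2^2$. Since $\chi_u\ge\alpha_u/(2B_0)\ge1$, Lemma 4 gives (B) with $v=u$. This completes the induction.

Finally, $\pi_{0T}\ge1$ gives $Q^T_v\ge S(v,T)$ for every $v<T$. If $t_k$ satisfies (B), then $N_kL_{k+1}\ge1$. If it satisfies (A), Lemma 2 gives

$$16N_kL_{k+1}^2\ge S(t_k,T)\ge L_{k+1}/(2B_\star).\qquad∎$$

#### A.3.5 Choosing the checkpoints

The next lemma adapts the extremal argument of Jung et al. (2026), which Ye & Liu (2026) also use.

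**Lemma 7.** Let $c\ge1$ and $2^\varrho=1+\sqrt{1+c}$. Consider a list $z_0,b_1,z_1,\dots,b_T,z_T$ with $z_j>0$ and $b_j\ge0$. For $\mathcal S\subseteq\{1,\dots,T\}$, deleting the entries $b_j$ with $j\in\mathcal S$ splits the list into gaps. Let the cost of $\mathcal S$ be the product of the gap sums times $\prod_{j\in\mathcal S}c/b_j$, with $c/0=\infty$. Then the minimum cost $w$ satisfies

$$w^{1/\varrho}\le\sum_jz_j^{1/\varrho}.$$

*Proof.* We use induction on $T$. Consider all $b\ge0$ for which every set costs at least $w$. Replace the given $b$ by one that minimizes $\sum b_j$ and, subject to this, maximizes $\sum b_j^2$. If $b=0$, then $w\le\sum z_j$ and we are done. Call a set *tight* if its cost is $w$.

Two tight sets cannot have crossing gaps $(u,t)$ and $(u',t')$ with $u<u'<t<t'$. Exchanging their tails would replace gap sums $X+V$ and $V+Y$ by $X+V+Y$ and $V$, and so lower the product of the two costs.

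Hence, between consecutive common elements (counting $0$ and $T+1$), at most one of two tight sets has elements. It follows that nonempty tight sets intersect. The costs of their intersection and union multiply to $w^2$, so the intersection is tight.

The empty set is tight. Otherwise some positive entry lies in every tight set and could be decreased.

Next, either a singleton $\{j\}$ is tight, or only one entry $b_j$ is positive. Otherwise two positive entries lie in every nonempty tight set. Moving them apart with their sum fixed would preserve all constraints and increase $\sum b_j^2$.

Let $x,y$ be the gap sums of $\{j\}$. In both alternatives they are the minimum costs of the two sublists, and $w=x+y+b_j\le cxy/b_j$. Therefore

$$(w/x-1)(w/y-1)\le1+c=(2^\varrho-1)^2 .$$

On $(0,1)$, the function $(X^{-\varrho}-1)((1-X)^{-\varrho}-1)$ is smallest at $X=1/2$. This follows by differentiating its logarithm, since $(1-X^\varrho)/(1-X)$ is increasing. Hence $(x/w)^{1/\varrho}+(y/w)^{1/\varrho}\ge1$, and the induction hypothesis finishes the proof. ∎

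Apply Lemma 7 with $c=\beta^4$. Take $b_j=\alpha_j$ if $\alpha_j\ge B_\star$, and $b_j=0$ otherwise. Take $z_j=B_\star$ for $j<T$, and $z_T=B_\star+T^\varrho$. We obtain checkpoints with

$$(L_{k+1}+T^\varrho)\prod_{i=1}^k\frac{\beta^4L_i}{\alpha_{t_i}}\le C_\varepsilon T^\varrho .$$

By Lemma 6,

$$\frac1{32B_\star}\le N_kL_{k+1}\le\mathcal R\,\frac{C_\varepsilon^2T^{2\varrho}L_{k+1}}{(L_{k+1}+T^\varrho)^2}\le\tfrac14\mathcal RC_\varepsilon^2T^\varrho .$$

As $\varepsilon\to0$, we have $\varrho\to p$. Fix $\varepsilon$ with $\varrho<q$. The padding changed $T$ only by a constant, so $\mathcal R\ge T^{-q}$ for all large $T$. ∎
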